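# Limits of constraint multiplication in the Reformulation-Perspectification Technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the multiplication of constraints in the Reformulation-Perspectification Technique (RPT) can be pushed in conic form. We call a relaxation of the product of two convex constraints in separate variables *complete* if it implies the linearized product of any two linear inequalities valid for them. Consider two closed convex sets that are representable over linear, second-order, power, exponential and semidefinite cones. We prove that they have a complete product representable over these cones if and only if one set is a polyhedron or both are semidefinite representable. In particular, two exponential constraints have no such product. Adding arbitrary cones of dimension at most eight does not help, whereas dimension nine suffices. For a bounded exponential constraint and a disc, completeness up to an error $\epsilon$ takes $\Theta(\log(1/\epsilon))$ three-dimensional cones when the matrix inequalities have bounded total size. Finally, for two bounded exponential constraints, adding $m$ redundant linear constraints to any fixed relaxation over the five cones leaves an error of order $m^{-2}$ at best.

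*Key words:* Reformulation-Perspectification Technique, exponential cone, extended formulation, tensor product of cones, lower bound.

## 1. Introduction

We study which pairs of convex constraints can be multiplied inside a conic optimization problem without losing inequalities that follow from their linear consequences.

The Reformulation-Linearization Technique of Sherali and Adams (1990) multiplies linear inequalities. Sturm and Zhang (2003) multiply linear with second-order cone inequalities, and Anstreicher (2017) multiplies two linear matrix inequalities (LMIs) through their Kronecker product. Bertsimas et al. (2023a) introduce RPT, which multiplies a linear inequality with an arbitrary convex one. They also propose a product of two exponential constraints. Bertsimas et al. (2023b) derive products for all pairs among the five basic cones: linear, second-order, power, exponential and semidefinite.

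Bertsimas et al. (2023a, Section 5.1) observe an asymmetry. A linear constraint implied by other linear constraints never tightens the RPT relaxation, but one implied by a nonlinear constraint can. It is natural to hope that a better rule for multiplying nonlinear constraints would make all redundant linear constraints useless. We show that for exponential constraints no such rule exists over the basic cones.

After homogenization, the complete products are the cones between the minimal and the maximal tensor product of two cones. Earlier work mainly concerns the two extremes. Aubrun et al. (2021) show that, for proper cones, they coincide only if one factor is simplicial. Hildebrand (2011) represents them by LMIs for second-order cones, which Burer and Anstreicher (2026) apply to quadratic optimization. Fawzi (2021) shows that the minimal product of complex semidefinite cones generally has no semidefinite representation. An obstruction for the extremes does not carry over to the cones between them, as the Kronecker product shows in this last case.

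The closest methods are those of Fawzi (2019), Averkov (2019) and Saunderson (2020). They combine the factorization theorem of Yannakakis (1991) and Gouveia et al. (2013) with combinatorial arguments on faces, and rule out representations over cones whose chains of faces are short. We start from the same idea. Their obstructions do not apply once LMIs of arbitrary order are allowed. The obstructions of Scheiderer (2018) and Fawzi (2021) allow such LMIs, but no exponential cones. Our results allow both at once.

We make four contributions.

1. We classify the pairs of sets, representable over the basic cones, that have a complete product over these cones (Theorem 2). The linear times convex rule of RPT and the Kronecker product already cover all possible cases.
2. We show that a complete product of an exponential constraint and an $n$-dimensional box needs $2n$ exponential cones, however many LMIs are used (Corollary 1). RPT uses exactly this number.
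3. We show that a complete product of two exponential constraints needs a non-semidefinite cone of dimension at least nine, which is sharp. Moreover, no family of cones of bounded dimension, added to the LMIs, can multiply an exponential constraint completely with every LMI (Theorem 3).
4. We give tight bounds on the size of approximately complete products, for a bounded exponential constraint times a disc when the LMIs have bounded size (Corollary 2), and for redundant linear constraints added to two bounded exponential constraints (Theorem 5).

All results concern constraints in separate variables, and relaxations that do not depend on the objective. This is the setting that a general multiplication rule has to handle.

Section 2 formulates the problem and Section 3 proves the classification. Section 4 applies it to an exponential constraint. Section 5 considers additional cones, Section 6 treats approximate products, and Section 7 concludes.

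**Notation.** For a set $\mathcal X$, we write $\mathcal X^+$ for the set of affine functions that are nonnegative on $\mathcal X$. The exposed faces of $\mathcal X$ are the zero sets in $\mathcal X$ of these functions. Cones are closed and convex, and the dimension of a cone is that of its span. We write $F^*$ for the dual cone, $\mathrm{ri}$ for the relative interior, and $\mathbb S^r_+$ for the positive semidefinite cone of order $r$. For matrices, $\|\cdot\|$ is the operator norm and $\sigma_2$ is the second largest singular value.

## 2. Problem formulation

Throughout, $\mathcal X\subseteq\mathbb R^{n_x}$ and $\mathcal Y\subseteq\mathbb R^{n_y}$ are nonempty closed convex sets. To relax a bilinear problem over $\mathcal X\times\mathcal Y$, one replaces $xy^\top$ by a matrix variable $U$. For affine functions $\ell(x)=q+c^\top x$ and $\ell'(y)=q'+c'^\top y$, the linearized product is

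$$[\ell\ell'](x,y,U)=qq'+q'c^\top x+qc'^\top y+c^\top Uc'.$$

**Definition 1 (Complete product).** A *product* of $\mathcal X$ and $\mathcal Y$ is a convex set $\mathcal M$ that contains $(x,y,xy^\top)$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. It is *complete* if $[\ell\ell']\ge0$ on $\mathcal M$ for all $\ell\in\mathcal X^+$ and $\ell'\in\mathcal Y^+$.

The convex hull of the points $(x,y,xy^\top)$ is complete, but a complete product may be much larger.

**Definition 2 (Representation).** A set is *represented over* the cones $K_1,\dots,K_N$ if it has the form

$$\{z\mid \exists w:\ a_0(z,w)=0,\ \ a_\nu(z,w)\in K_\nu,\ \nu=1,\dots,N\}$$

for affine maps $a_\nu$ with arbitrary real coefficients. It is *semidefinite representable* (SDr) if it can be represented over semidefinite cones. A linear inequality is an LMI of order one.

The exponential and power cones are three-dimensional, and every second-order cone can be represented over three-dimensional ones (Ben-Tal and Nemirovski, 2001). Hence a representation over the basic cones can be written with LMIs and cones of dimension at most three.

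**Example 1 (Linear × Convex).** Let $\mathcal X=\{x\mid h(x)\le0\}$, where $h$ is a vector of proper closed convex functions, and let $\mathcal Y=\{y\mid \ell'_j(y)\ge0,\ j=1,\dots,m\}$. Put $t_j=\ell'_j(y)$, and let $v_j$ be the linearization of $\ell'_j(y)x$. RPT imposes

$$x\in\mathcal X,\qquad t_j\ge0,\qquad t_jh(v_j/t_j)\le0,\qquad j=1,\dots,m.$$

If $t_j>0$, then $v_j/t_j\in\mathcal X$. If $t_j=0$, then $v_j$ is a recession direction of $\mathcal X$. In both cases $[\ell\ell'_j]\ge0$ for all $\ell\in\mathcal X^+$. By Farkas' lemma, every $\ell'\in\mathcal Y^+$ is a nonnegative combination of $1,\ell'_1,\dots,\ell'_m$, so this product is complete. This is a form of Theorem 2 of Bertsimas et al. (2023a). □

**Example 2 (Exponential × Exponential).** For $\exp(x_1)\le x_2$ and $\exp(y_1)\le y_2$, Bertsimas et al. (2023a, Section 3.2) propose

$$\exp(x_1+y_1)\le U_{22},\qquad y_2\exp(U_{12}/y_2)\le U_{22},\qquad x_2\exp(U_{21}/x_2)\le U_{22}.$$

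We will see that no finite collection of further variables and valid constraints over the basic cones makes this product complete. □

## 3. Classification of complete products

In this section, we first translate representations into factorizations. We then show that low-dimensional cones can be eliminated from the factorization of a product, and deduce the classification.

### 3.1. Factorization of kernels

A *kernel* is a nonnegative matrix $T(i,j)$ with arbitrary, possibly infinite, index sets. It is a *$K$-kernel* if there is a face $F$ of $K$ such that

$$T(i,j)=\langle a_i,b_j\rangle,\qquad a_i\in F,\quad b_j\in F^*.$$

We use two elementary facts.

- Faces of semidefinite cones are isomorphic to semidefinite cones. Hence every $\mathbb S^r_+$-kernel has the form $\langle A_i,B_j\rangle$ with $A_i,B_j\in\mathbb S^r_+$. We call it a *semidefinite kernel of order $r$*. Finite sums of semidefinite kernels are semidefinite.
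- A kernel $\langle a_i,b_j\rangle$ with $a_i,b_j\in\mathbb R^d$ is a $K$-kernel for the closed cone $K$ generated by the $a_i$. If $d\le2$, this cone is polyhedral.

The following lemma is a version of the factorization theorem of Gouveia et al. (2013). We include the proof because we assume neither compactness nor strict feasibility.

**Lemma 1.** *Let $(z_i)$ be a nonempty family of points and $(f_j)$ a family of affine functions. The following are equivalent.*

1. *Some set represented over $K_1,\dots,K_N$ contains every $z_i$, and every $f_j$ is nonnegative on it.*
2. *There are numbers $\beta_j\ge0$ and $K_\nu$-kernels $T_\nu$ such that $f_j(z_i)=\beta_j+\sum_\nu T_\nu(i,j)$.*

*Proof.* Assume 1, and take a relative interior point of the set of feasible pairs $(z,w)$. Let $F_\nu$ be the face of $K_\nu$ that contains the image of this point in its relative interior. Every feasible pair satisfies $a_\nu(z,w)\in F_\nu$. Replace $K_\nu$ by $F_\nu$ and add the equations $a_\nu(z,w)\in\operatorname{span}F_\nu$. The system is now strictly feasible, so conic duality gives $b_{\nu j}\in F_\nu^*$ and $\beta_j\ge0$ with

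$$f_j(z)=\beta_j+\sum_\nu\langle a_\nu(z,w),b_{\nu j}\rangle$$

for all feasible pairs. Choosing one feasible $w$ for each $z_i$ proves 2.

Assume 2, with faces $F_\nu$ and dual vectors $b_{\nu j}$. Consider all $z$ for which there are $a_\nu\in K_\nu\cap\operatorname{span}F_\nu=F_\nu$ satisfying $f_j(z)=\beta_j+\sum_\nu\langle a_\nu,b_{\nu j}\rangle$ for every $j$. These equations define an affine subspace, so finitely many of them suffice. This set has the properties in 1. □

The *slack kernel* of $\mathcal X$ is $S_{\mathcal X}(x,\ell)=\ell(x)$, indexed by $\mathcal X\times\mathcal X^+$. By Lemma 1 and the separation theorem, representations of $\mathcal X$ correspond to decompositions of $S_{\mathcal X}$. Representations of complete products correspond to decompositions of

$$(S_{\mathcal X}\otimes S_{\mathcal Y})\big((x,y),(\ell,\ell')\big)=\ell(x)\,\ell'(y).$$

### 3.2. Elimination of low-dimensional cones

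A *rectangle* is the Cartesian product of a subset of $\mathcal Y$ and a subset of $\mathcal Y^+$. Let $\mathrm{rc}(\mathcal Y)$ be the smallest number of rectangles whose union equals $\{(y,\ell')\mid\ell'(y)>0\}$. This is the usual rectangle covering number, and it may be infinite.

**Theorem 1.** *Suppose that a complete product of $\mathcal X$ and $\mathcal Y$ is represented over arbitrary cones $K_1,\dots,K_J$ and $N$ further cones of dimension at most five. Then at least one of the following holds.*

1. *The set $\mathcal X$ can be represented over $K_1,\dots,K_J$ and linear inequalities.*
2. *The set $\mathcal Y$ is a polyhedron and $\mathrm{rc}(\mathcal Y)\le N$.*

*Proof.* By Lemma 1,

$$\ell(x)\ell'(y)=\beta(\ell,\ell')+\sum_{j=1}^JP_j\big((x,y),(\ell,\ell')\big)+\sum_{\nu=1}^N\langle a_\nu(x,y),b_\nu(\ell,\ell')\rangle. \tag{1}$$

Here $P_j$ is a $K_j$-kernel, the vectors $a_\nu,b_\nu$ lie in $\mathbb R^5$, and every term is nonnegative. Define

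$$V_\nu(y)=\operatorname{span}\{a_\nu(x,y)\mid x\in\mathcal X\},\qquad W_\nu(\ell')=\operatorname{span}\{b_\nu(\ell,\ell')\mid \ell\in\mathcal X^+\},$$

and the rectangles

$$\mathcal R_\nu=\{y\mid\dim V_\nu(y)\ge3\}\times\{\ell'\mid\dim W_\nu(\ell')\ge3\}.$$

If $\ell'(y)=0$, every term in (1) vanishes for all $x$ and $\ell$. Then $V_\nu(y)$ and $W_\nu(\ell')$ are orthogonal in $\mathbb R^5$, so $(y,\ell')\notin\mathcal R_\nu$. Thus $\ell'(y)>0$ on each rectangle.

Suppose that some pair with $\ell'(y)>0$ lies in none of the rectangles. Fix this pair and divide (1) by $\ell'(y)$. We obtain a decomposition of $S_{\mathcal X}$ in which each of the last $N$ terms has rank at most two. These terms are kernels of polyhedral cones, so Lemma 1 gives alternative 1.

Otherwise $\mathrm{rc}(\mathcal Y)\le N$. The zero set of $\ell'$ in $\mathcal Y$ is then determined by the set of $\nu$ with $\dim W_\nu(\ell')\ge3$. Hence $\mathcal Y$ has at most $2^N$ exposed faces. Choose one exposing function for each proper exposed face.

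Take a point of the affine hull of $\mathcal Y$ that is not in $\mathcal Y$, and join it to a point of $\mathrm{ri}(\mathcal Y)$. The segment crosses the relative boundary in a proper exposed face, so one of the chosen functions is negative at the outside point. These finitely many functions therefore describe $\mathcal Y$ within its affine hull, which gives alternative 2. □

### 3.3. The five basic cones

**Theorem 2.** *Let $\mathcal X$ and $\mathcal Y$ be representable over the five basic cones. They have a complete product representable over these cones if and only if one of them is a polyhedron or both are SDr.*

*Proof.* Suppose that such a product exists and that neither set is a polyhedron. Write its representation with LMIs and three-dimensional cones, and apply Theorem 1 with $K_1,\dots,K_J$ the semidefinite cones. It follows that $\mathcal X$ is SDr, and by symmetry so is $\mathcal Y$.

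Conversely, suppose that $\mathcal Y$ is a polyhedron. By Farkas' lemma, $S_{\mathcal Y}$ is a finite sum of kernels of rank one. The tensor product of a $K$-kernel with a kernel of rank one is again a $K$-kernel. Hence a decomposition of $S_{\mathcal X}$ over the basic cones gives one of $S_{\mathcal X}\otimes S_{\mathcal Y}$.

If both sets are SDr, both slack kernels are semidefinite. Their tensor product is then semidefinite, because

$$\langle A,B\rangle\langle A',B'\rangle=\langle A\otimes A',B\otimes B'\rangle.$$

In both cases Lemma 1 gives the required product. □

The two constructions in this proof are those of RPT and of Anstreicher (2017). The new statement is that no other case is possible. Table 1 lists the outcome for the basic cones themselves. Power cones with rational exponent are SDr. The exponential cone and the power cones with irrational exponent are not semialgebraic, and hence not SDr.

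| | Linear | Second-order, rational power, semidefinite | Exponential, irrational power |
|---|---|---|---|
| **Linear** | yes | yes | yes |
| **Second-order, rational power, semidefinite** | yes | yes | no |
| **Exponential, irrational power** | yes | no | no |

**Table 1.** Existence of a complete product over the basic cones. Polyhedral special cases count as linear.

**Remark 1.** A finite amount of branching that does not depend on the objective cannot change an entry "no". Suppose that finitely many represented sets together contain all points $(x,y,xy^\top)$, and that all linearized products are nonnegative on each set. Assign each $(x,y)$ to one set, and replace its row by zero in the decompositions of the others. Adding the decompositions gives (1), with one additional kernel of rank at most one for each set. □

## 4. A simple example

Consider the bounded exponential constraint

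$$\mathcal E=\{x\in\mathbb R^2\mid x_1\ge0,\ \exp(x_1)\le x_2\le e\}.$$

This set is not semialgebraic. By Theorem 1, it has no complete product over the basic cones with any nonpolyhedral set. This remains true if arbitrary semialgebraic cones, such as completely positive cones, are added, since projections of semialgebraic sets are semialgebraic.

For products with polyhedra, Bertsimas et al. (2023a) suggest multiplying only some of the constraints to reduce the size. For a box, no reduction in the number of exponential cones preserves completeness.

**Corollary 1.** *If a complete product of $\mathcal E$ and $[0,1]^n$ is represented by any number of LMIs and $N$ cones of dimension at most five, then $N\ge2n$. RPT attains this bound.*

*Proof.* By Theorem 1, it suffices to show that $\mathrm{rc}([0,1]^n)\ge2n$. This is known (Fiorini et al., 2013), and the argument is short. Let $v^i$ have ones in its first $i$ entries and zeros elsewhere. Consider the $2n$ pairs $(v^i,y_i)$ and $(\mathbf 1-v^i,1-y_i)$, each consisting of a point and an affine function that is positive at it.

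For $i<j$, the function $y_j$ vanishes at $v^i$, and $1-y_j$ vanishes at $\mathbf 1-v^i$. Further, $y_i$ vanishes at $\mathbf 1-v^j$ if $i\le j$, and $1-y_j$ vanishes at $v^i$ if $j\le i$. Hence no rectangle of a cover contains two of the pairs.

Example 1 uses one exponential cone for each of the $2n$ bounds. The constraint $x\in\mathcal E$ can be dropped, since it follows by adding the products with $y_1$ and $1-y_1$. □

For later use, define for $s,a\in[0,1]$ the boundary points and tangents

$$p_s=(s,e^s),\qquad \ell_a(x)=\tfrac12\left(e^{-a}x_2-1-x_1+a\right).$$

Then $0\le\ell_a\le1$ on $\mathcal E$. Since $e^u-1-u\ge u^2/3$ for $|u|\le1$, we have

$$\ell_a(p_a)=0,\qquad \ell_a(p_s)\ge(s-a)^2/6. \tag{2}$$

Each of the four-variable problems

$$\min\{\ell_a(x)\ell_b(y)\mid x,y\in\mathcal E\} \tag{3}$$

has optimal value zero. Theorem 4 below implies that every fixed product over the basic cones gives a strictly negative bound for some of them.

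## 5. Extending the list of cones

One may try to escape Theorem 2 by allowing new cones. In this section, we show that multiplication with a curved set at least triples the dimension of the non-semidefinite cones that are needed.

**Theorem 3.** *Suppose that a complete product of $\mathcal X$ and $\mathcal Y$ is represented by LMIs and cones of dimension at most $d$.*

1. *If $\mathcal Y$ has uncountably many exposed faces, then $\mathcal X$ can be represented by LMIs and cones of dimension at most $d/3$. In particular, $d\ge9$ if $\mathcal X$ is not SDr.*
2. *If $\mathcal X$ is not SDr and $\mathcal Y=\mathbb S_+^{2^p}$ with $p\ge1$, then $d\ge3^{p+1}$.*

The number nine is sharp. For two planar sets, the closed convex hull of the points $(x,y,xy^\top)$ lies in $\mathbb R^8$, so it is a section of a cone in $\mathbb R^9$. For two exponential constraints, smaller cones therefore cannot replace this trivial description, even with the help of LMIs.

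Say that a kernel has *type $d$* if it is the sum of a semidefinite kernel and finitely many kernels of rank at most $d$. The theorem follows from the next lemma.

**Lemma 2.** *Let $S$ be a kernel of finite rank. Let $D$ be a kernel on $\mathcal T\times\mathcal T$, where $\mathcal T$ is uncountable, such that $D(t,t)=0$ and $D(t,u)+D(u,t)>0$ for $t\ne u$. If $S\otimes D$ has type $d$, then $S$ has type $\lfloor d/3\rfloor$.*

*Proof.* Write $S\otimes D=P+\sum_{\nu=1}^NT_\nu$, where $P$ is semidefinite of order $r$ and each $T_\nu$ has rank at most $d$. Put $d'=\lfloor d/3\rfloor$. Call a kernel *admissible* if it is the sum of a semidefinite kernel of order $2r$ and $2N$ kernels of rank at most $d'$. We show that $S$ is admissible.

Positive scalings of rows and columns preserve all these properties. Since $S$ has finite rank, we may therefore assume that $S\le1$. We proceed in three steps.

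*Step 1) It suffices to show that every finite submatrix of $S$ is a limit of admissible matrices.*

We first bound the factors of a finite admissible matrix with entries at most 2, in the spirit of Briët et al. (2015). For a summand of rank at most $d'$, choose among its rows a basis of maximal volume. By Cramer's rule, this gives factors $a_i\in[-1,1]^{d'}$ and $b_j\in[0,2]^{d'}$.

For the summand $\langle A_i,B_j\rangle$, restrict all matrices to the range of $\sum_iA_i$. Choose a matrix of maximal determinant in the convex hull of the $A_i$, and transform it into the identity by a congruence, applying the inverse transformation to the $B_j$. First-order optimality gives $\operatorname{Tr}A_i\le2r$. Since the identity is a convex combination of the $A_i$, we also have $\operatorname{Tr}B_j\le2$.

Thus all factors lie in fixed compact sets. In the product of these sets over all indices of $S$, consider the following closed condition: on a given finite submatrix, the summands are nonnegative and their sum is within a given positive tolerance of $S$. Under the hypothesis of this step, these conditions have the finite intersection property. Tychonoff's theorem then shows that $S$ is admissible.

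*Step 2) Choice of nearby indices.*

We may now assume that $S$ is a finite matrix. Write the block of $T_\nu$ with second indices $t,u$ as

$$T_\nu[t,u]=A_\nu(t)B_\nu(u)^\top,$$

where both factors have $d$ columns. Entrywise, $0\le T_\nu[t,u]\le D(t,u)$. In particular, $T_\nu[t,t]=0$.

Pass to an uncountable subset of $\mathcal T$ on which all ranks $\alpha_\nu=\operatorname{rank}A_\nu(t)$ and $\beta_\nu=\operatorname{rank}B_\nu(t)$ are constant. An uncountable family in a Euclidean space has either a repeated point or a point that is not isolated. Hence this subset contains an index $t$ and indices $u_n\ne t$ such that, for all $\nu$,

$$A_\nu(u_n)\to A_\nu(t),\qquad B_\nu(u_n)\to B_\nu(t).$$

Let $\delta_n=D(t,u_n)+D(u_n,t)>0$. Adding the blocks $(t,u_n)$ and $(u_n,t)$ gives

$$S=P_n+\sum_\nu R_{\nu n},\qquad R_{\nu n}=\frac{T_\nu[t,u_n]+T_\nu[u_n,t]}{\delta_n}, \tag{4}$$

where $P_n$ is semidefinite of order $2r$. The entries of $R_{\nu n}$ lie in $[0,1]$. After passing to a subsequence, each $R_{\nu n}$ converges to a nonnegative matrix $R_\nu$.

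*Step 3) Bounds on the ranks.*

If $\min(\alpha_\nu,\beta_\nu)\le d/3$, then $R_{\nu n}$ is a sum of two kernels of rank at most $d'$.

Suppose instead that both ranks exceed $d/3$, and drop the index $\nu$. Put $E_n=A(u_n)-A(t)$ and $F_n=B(u_n)-B(t)$. Since the diagonal blocks vanish,

$$E_nF_n^\top=-\delta_nR_n,\qquad E_nB(t)^\top=T[u_n,t],\qquad A(t)F_n^\top=T[t,u_n]. \tag{5}$$

Let $\Pi_A$ and $\Pi_B$ be the orthogonal projectors onto the row spaces of $A(t)$ and $B(t)$. These spaces are orthogonal, so $\Pi=I-\Pi_A-\Pi_B$ has rank $d-\alpha-\beta<d/3$.

Since $t$ is fixed, the last two identities in (5) give $\|E_n\Pi_B\|=O(\delta_n)$ and $\|\Pi_AF_n^\top\|=O(\delta_n)$. As $E_n,F_n\to0$, it follows that

$$\frac{E_n\Pi_AF_n^\top+E_n\Pi_BF_n^\top}{\delta_n}\to0.$$

By the first identity in (5), $R$ is the limit of $-E_n\Pi F_n^\top/\delta_n$. Hence $R$ has rank at most $d'$.

For the indices $\nu$ of this second kind, replace $R_{\nu n}$ by $R_\nu$ in the right-hand side of (4). The resulting matrices are admissible and converge to $S$. □

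*Proof of Theorem 3.* By Lemma 1, $S_{\mathcal X}\otimes S_{\mathcal Y}$ has type $d$.

For part 1, index the nonempty exposed faces of $\mathcal Y$ by $t\in\mathcal T$. Choose a relative interior point $y_t$ and an exposing function $\ell'_t$ for each, and put $D(t,u)=\ell'_u(y_t)$. If $D(t,u)=0$, then face $t$ is contained in face $u$. Thus $D$ satisfies the conditions of Lemma 2, and $S_{\mathcal X}$ has type $\lfloor d/3\rfloor$. Lemma 1 gives the representation of $\mathcal X$. If $d\le8$, its non-semidefinite cones are polyhedral, so $\mathcal X$ is SDr.

For part 2, let $D(t,u)=(t-u)^2$ on $\mathbb R\times\mathbb R$. Take the points $vv^\top$ and the functions $Y\mapsto w^\top Yw$, where $v=\bigotimes_{i=1}^p(1,t_i)$ and $w=\bigotimes_{i=1}^p(-u_i,1)$. They exhibit $D^{\otimes p}$ as a submatrix of $S_{\mathcal Y}$. Applying Lemma 2 a total of $p$ times shows that $S_{\mathcal X}$ has type $\lfloor d/3^p\rfloor$. This number is at least three, since $\mathcal X$ is not SDr. □

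## 6. Approximate products

We call a product of two compact sets *$\epsilon$-complete* if $[\ell\ell']\ge-\epsilon$ on it whenever $\ell$ and $\ell'$ take values in $[0,1]$ on the respective sets. Ye and Xie (2021) prove lower bounds for polyhedral approximations of a single exponential cone. The bounds in this section hold even though exponential cones may be used, so that each factor is available exactly.

### 6.1. Relaxations with auxiliary variables

Let $\mathcal X=\mathcal E$, and let $\mathcal Y$ be either $\mathcal E$ or the unit disc $\mathcal B$. For $\mathcal E$, put $y_t=p_t$ and $\ell'_b=\ell_b$. For $\mathcal B$, put $y_t=(\cos t,\sin t)$ and $\ell'_b(y)=(1-y_b^\top y)/2$. In both cases $0\le\ell'_b\le1$ on $\mathcal Y$, and for $t,b\in[0,1]$,

$$\ell'_b(y_b)=0,\qquad \ell'_b(y_t)\ge(t-b)^2/6. \tag{6}$$

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon<1$, and let $\mathcal M$ be a product of $\mathcal E$ and $\mathcal Y\in\{\mathcal E,\mathcal B\}$ on which $[\ell_a\ell'_b]\ge-\epsilon$ for all $a,b\in[0,1]$. Suppose that $\mathcal M$ is represented by $N$ cones of dimension at most three and LMIs of orders $r_1,\dots,r_J$. Then, with $k=\sum_jr_j^2$,*

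$$\log(1/\epsilon)\le C^{k+1}(N+1).$$

We need two tools. The first is a consequence of effective quantifier elimination (Basu et al., 2006, Theorem 14.16), which Gouveia et al. (2013) also use to bound semidefinite representations.

> There is an absolute integer $C_0\ge4$ such that, for every real polynomial $G$ of degree at most four in $2+k$ variables, the boundary of $\{x\in\mathbb R^2\mid\exists v\in\mathbb R^k:G(x,v)\le0\}$ lies in the zero set of a nonzero polynomial of degree at most $C_0^{k+1}$.

The second is an elementary estimate, proved in Appendix A.

**Lemma 3.** *Let $Q(s,u)$ be a polynomial of degree at most $\Delta\ge1$ in each variable, whose largest coefficient in absolute value equals one. Put $M=(\Delta+1)^2$. If $\mathcal I\subset[0,1]$ consists of $2^M$ points at mutual distances at least $1/n$, then*

$$\max_{s\in\mathcal I}|Q(s,e^s)|\ge\big(2n(\Delta+1)e^\Delta\big)^{-M}.$$

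*Proof of Theorem 4.* Put $\Delta=C_0^{k+1}$, $M=(\Delta+1)^2$ and $n=2^{M+N+1}$. Each of the numbers $24$, $N+1$, $6M$ and $2(\Delta+1)e^\Delta$ is at most $n$. We prove that

$$\epsilon\ge n^{-8M-32}. \tag{7}$$

This gives $\log_2(1/\epsilon)\le(8M+32)(M+N+1)$, and hence the theorem. We may assume that $\epsilon\le n^{-28}$, since otherwise (7) holds.

Let $s,t,a,b$ range over $\{1/n,2/n,\dots,1\}$. By Lemma 1,

$$\ell_a(p_s)\ell'_b(y_t)+\epsilon=P\big((s,t),(a,b)\big)+\sum_{\nu=0}^NT_\nu\big((s,t),(a,b)\big). \tag{8}$$

Here $P$ is a sum of semidefinite kernels of orders $r_1,\dots,r_J$, and $T_0$ collects the constants $\beta$. Each $T_\nu$ has rank at most three and entries in $[0,2]$. Its entries are at most $\epsilon$ when $s=a$ or $t=b$.

*Step 1) Reduction to rank one.*

We have $\|T_\nu\|\le2n^2$. The singular value decomposition therefore gives $T_\nu=AB^\top$, where $A$ and $B$ have three columns and norm at most $\sqrt2\,n$. Let $A_t$ and $B_t$ be their $n\times3$ blocks with second index $t$. Then $\|A_tB_t^\top\|\le n\epsilon$. We claim that

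$$\sigma_2(A_t)\,\sigma_2(B_t)\le n\epsilon.$$

Indeed, suppose that $\sigma_2(B_t)>0$. The two leading right singular vectors of $A_t$ span a plane in $\mathbb R^3$, and so do those of $B_t$. Take a unit vector $v$ in both planes. Then $v=B_t^\top w$ with $\|w\|\le1/\sigma_2(B_t)$, and hence $\sigma_2(A_t)\le\|A_tv\|\le n\epsilon/\sigma_2(B_t)$.

For each $t$ and $\nu$, record one of the two singular values that is at most $\sqrt{n\epsilon}$. Since $n>2^{N+1}$, two indices $t\ne b$ have the same records for all $\nu$. Fix these indices. For every $\nu$, either $\sigma_2(A_t)$ or $\sigma_2(B_b)$ is at most $\sqrt{n\epsilon}$. Hence the block $A_tB_b^\top$ is entrywise within

$$\delta=n^2\sqrt\epsilon$$

of a matrix $u^\nu(v^\nu)^\top$ of rank at most one. Note that $\epsilon\le\delta\le1$.

*Step 2) Removal of the terms of rank one.*

We have $|u^\nu_sv^\nu_a|\le3$, so after scaling all entries of both vectors are at most $\sqrt3$ in absolute value. Moreover, $|u^\nu_sv^\nu_s|\le2\delta$. For each $s$ and $\nu$, record one of $|u^\nu_s|$ and $|v^\nu_s|$ that is at most $\sqrt{2\delta}$.

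Some set $\mathcal I$ of $n/2^{N+1}=2^M$ indices has the same records for all $\nu$. For $s,a\in\mathcal I$, the entry of each $T_\nu$ in the fixed block is then at most $\delta+\sqrt{6\delta}\le4\sqrt\delta$.

Divide (8) by $\ell'_b(y_t)$, which is at least $1/(6n^2)$ by (6). We obtain positive semidefinite block diagonal matrices $Z_s,W_a$, with blocks of orders $r_1,\dots,r_J$, such that

$$|\ell_a(p_s)-\langle Z_s,W_a\rangle|\le24(N+1)n^2\sqrt\delta\le\eta:=n^5\epsilon^{1/4},\qquad s,a\in\mathcal I. \tag{9}$$

*Step 3) An algebraic curve close to the exponential curve.*

Let $V$ range over the real block diagonal matrices of the same shape, which have $k$ free entries. Define

$$\mathcal Z=\Big\{x\in\mathbb R^2\ \Big|\ \exists V:\ \sum_{a\in\mathcal I}\big(\ell_a(x)-\langle VV^\top,W_a\rangle\big)^2\le n^2\eta^2\Big\}.$$

Let $s\in\mathcal I$. By (9), $p_s\in\mathcal Z$. On $\mathcal Z$ we have $\ell_s\ge-n\eta$, whereas

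$$\ell_s(s,e^s-6n\eta)=-3e^{-s}n\eta<-n\eta.$$

Hence the boundary of $\mathcal Z$ contains a point $(s,e^s-\xi_s)$ with $0\le\xi_s\le6n\eta\le1$.

By quantifier elimination, a nonzero polynomial $Q$ of degree at most $\Delta$ vanishes at all these points. Normalize it as in Lemma 3. On $[0,1]\times[0,e]$ we have $|\partial Q/\partial u|\le M\Delta e^\Delta$. Therefore

$$n^{-2M}\le\max_{s\in\mathcal I}|Q(s,e^s)|\le6n\eta M\Delta e^\Delta\le n^8\epsilon^{1/4},$$

where the first inequality follows from Lemma 3. This proves (7). □

**Corollary 2.** *Fix a bound on the total size of the LMIs. As $\epsilon\to0$, the smallest number of additional cones of dimension at most three in a representation of an $\epsilon$-complete product of $\mathcal E$ and $\mathcal B$ is $\Theta(\log(1/\epsilon))$.*

*Proof.* The lower bound is Theorem 4. Ben-Tal and Nemirovski (2001) construct a polyhedron with $O(\log(1/\epsilon))$ inequalities whose projection lies between $\mathcal B$ and $(1+\epsilon)\mathcal B$. Multiply this polyhedron with $\mathcal E$ as in Example 1. This takes $O(\log(1/\epsilon))$ exponential cones and linear inequalities.

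If $0\le\ell'\le1$ on $\mathcal B$, then $\ell'+\epsilon\ge0$ on the polyhedron. If also $0\le\ell\le1$ on $\mathcal E$, completeness gives $[\ell\ell']\ge-\epsilon\ell(x)\ge-\epsilon$. □

Thus, in this setting, no use of three-dimensional cones improves the rate obtained by making one factor polyhedral and applying RPT.

### 6.2. Relaxations with redundant linear constraints

We finally analyze the strategy of Bertsimas et al. (2023a, Section 5.1) on the problems (3). Write $\xi=(x,y)\in\mathbb R^4$, and linearize all of $\xi\xi^\top$ by a matrix $\Xi$.

Let $\mathcal R$ be any set represented over the basic cones that contains $(\xi,\xi\xi^\top)$ for all $\xi\in\mathcal E\times\mathcal E$. For example, $\mathcal R$ may include Example 2, the LMI $\Xi\succeq\xi\xi^\top$, and finitely many other valid conic constraints. For redundant linear constraints $g_1,\dots,g_m\in(\mathcal E\times\mathcal E)^+$, define

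$$\mathcal R(g_1,\dots,g_m)=\{z\in\mathcal R\mid[g_ig](z)\ge0\ \text{ for all } i \text{ and all } g\in(\mathcal E\times\mathcal E)^+\}.$$

These inequalities imply the RPT products of each $g_i$ with the constraints of $\mathcal E\times\mathcal E$ and with every $g_j$.

**Theorem 5.** *For every such $\mathcal R$ there is a constant $c>0$ with the following property. For every $m\ge1$ and every choice of $g_1,\dots,g_m$, there are $a,b\in[0,1]$ such that*

$$\inf\{[\ell_a(x)\ell_b(y)](z)\mid z\in\mathcal R(g_1,\dots,g_m)\}\le-c/m^2.$$

*Conversely, for $m\ge4$, a suitable choice of $g_1,\dots,g_m$ gives an $O(m^{-2})$-complete product.*

*Proof.* By Theorem 4, some $z^*\in\mathcal R$ violates one of the inequalities $[\ell_a(x)\ell_b(y)]\ge0$. By continuity, there are $\eta>0$ and intervals $I,I'\subseteq[0,1]$ of positive length such that

$$[\ell_a(x)\ell_b(y)](z^*)\le-\eta,\qquad a\in I,\ b\in I'.$$

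Every function in $(\mathcal E\times\mathcal E)^+$ has the form $\lambda(x)+\lambda'(y)$ with $\lambda,\lambda'\in\mathcal E^+$. Split each $g_i$ in this way, discard zero parts, and scale the other parts to have coefficient vectors of norm one. Denote the results by $\lambda_i(x)$ and $\lambda'_i(y)$. It suffices to satisfy the products of these functions with $\ell(x)$ and $\ell(y)$ for all normalized $\ell\in\mathcal E^+$. We call these the *required products*.

We claim that, for normalized $\lambda$, the set $\{s\in[0,1]\mid|\lambda(p_s)|\le\theta\}$ has measure $O(\sqrt\theta)$, uniformly in $\lambda$. If its measure exceeds $2h$, it contains three points at mutual distances at least $h$. For $f(s)=\lambda(p_s)=c_0+c_1s+c_2e^s$, divided differences then give points at which, respectively,

$$|f''|\le4\theta/h^2,\qquad |f'|\le2\theta/h,\qquad |f|\le\theta.$$

Thus $c_2$, $c_1$ and $c_0$ are all $O(\theta/h^2)$. Normalization forces $h=O(\sqrt\theta)$, as claimed.

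Consequently, for $\theta=\kappa/m^2$ with a sufficiently small constant $\kappa\in(0,1]$, we can choose $a\in I$ and $b\in I'$ such that

$$\lambda_i(p_a)\ge\theta,\qquad\lambda'_i(p_b)\ge\theta\qquad\text{for all }i.$$

Consider the following distribution. With probability one half, $x=p_a$ and $y$ is uniform on $\mathcal E$. Otherwise, $x$ is uniform on $\mathcal E$ and $y=p_b$. Let $\bar z$ be the mean of $(\xi,\xi\xi^\top)$. Then $\bar z\in\mathcal R$ and $[\ell_a(x)\ell_b(y)](\bar z)=0$.

By compactness, there is an absolute constant $\gamma>0$ such that the averages of $\ell$ and $\lambda\ell$ over $\mathcal E$ are at least $\gamma$ for all normalized $\lambda,\ell\in\mathcal E^+$. Hence every required product is at least $\gamma\theta/2$ at $\bar z$. At $z^*$, every required product is at least $-\Gamma$, where $\Gamma>0$ depends only on $z^*$.

Put $\mu=\gamma\theta/(\gamma+2\Gamma)$, so that $(1-\mu)\gamma\theta/2\ge\mu\Gamma$. The point $(1-\mu)\bar z+\mu z^*$ therefore lies in $\mathcal R(g_1,\dots,g_m)$. Its objective value is at most $-\mu\eta$, which proves the first assertion.

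For the converse, use $y_1\ge0$, $y_2\le e$, and the tangents $\ell_b(y)\ge0$ at $m-2$ equally spaced values $b\in[0,1]$, including the endpoints. They define a polygon within distance $O(m^{-2})$ of $\mathcal E$. The argument of Corollary 2 now applies. □

## 7. Discussion and conclusion

We have determined when two convex constraints in separate variables can be multiplied completely over the basic cones. The linear times convex rule of RPT and the Kronecker product cover all such cases. For two exponential constraints, any finite system of valid conic inequalities, such as those of Bertsimas et al. (2023a,b), can still be tightened by a product of two tangents. Adding $m$ redundant linear constraints reduces the remaining error only at the rate $m^{-2}$.

These results limit relaxations that are built from the constraints alone. They do not conflict with the convergence of branch and bound, or with cuts chosen for a particular objective. They also do not classify products of constraints that share variables, where special structure may help.

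Two questions remain. Theorem 3 requires cones of dimension $3^{p+1}$ for an exponential constraint times an LMI of order $n=2^p$, whereas the trivial description has dimension of order $n^2$. We do not know the exact threshold for $p\ge2$. It would also be useful to find a nine-dimensional cone that gives a complete product of two exponential constraints and has an efficiently computable barrier.

## References

K.M. Anstreicher. Kronecker product constraints with an application to the two-trust-region subproblem. *SIAM Journal on Optimization*, 27(1):368–378, 2017.

G. Aubrun, L. Lami, C. Palazuelos, and M. Plávala. Entangleability of cones. *Geometric and Functional Analysis*, 31:181–205, 2021.

G. Averkov. Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. *SIAM Journal on Applied Algebra and Geometry*, 3(1):128–151, 2019.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

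A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26(2):193–205, 2001.

D. Bertsimas, D. de Moor, D. den Hertog, T. Koukouvinos, and J. Zhen. A novel algorithm for a broad class of nonconvex optimization problems. Preprint, 2023a.

D. Bertsimas, D. de Moor, D. den Hertog, T. Koukouvinos, and J. Zhen. Cone product reformulation for global optimization. Preprint, 2023b. Published in *INFORMS Journal on Computing*, doi:10.1287/ijoc.2023.0345.

J. Briët, D. Dadush, and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming*, 153:179–199, 2015.

S. Burer and K.M. Anstreicher. Applications of the Lorentz positive cone in nonconvex quadratic optimization. arXiv:2609.32017, 2026.

H. Fawzi. On representing the positive semidefinite cone using the second-order cone. *Mathematical Programming*, 175:109–118, 2019.

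H. Fawzi. The set of separable states has no finite semidefinite representation except in dimension 3×2. *Communications in Mathematical Physics*, 386:1319–1335, 2021.

S. Fiorini, V. Kaibel, K. Pashkovich, and D.O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics*, 313(1):67–83, 2013.

J. Gouveia, P.A. Parrilo, and R.R. Thomas. Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38(2):248–264, 2013.

R. Hildebrand. An LMI description for the cone of Lorentz-positive maps II. *Linear and Multilinear Algebra*, 59(7):719–731, 2011.

J. Saunderson. Limitations on the expressive power of convex cones without long chains of faces. *SIAM Journal on Optimization*, 30(1):1033–1047, 2020.

C. Scheiderer. Spectrahedral shadows. *SIAM Journal on Applied Algebra and Geometry*, 2(1):26–44, 2018.

H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3(3):411–430, 1990.

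J.F. Sturm and S. Zhang. On cones of nonnegative quadratic functions. *Mathematics of Operations Research*, 28(2):246–267, 2003.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3):441–466, 1991.

Q. Ye and W. Xie. Second-order conic and polyhedral approximations of the exponential cone: Application to mixed-integer exponential conic programs. arXiv:2106.09123, 2021.

## Appendix

### A. Proof of Lemma 3

The proof is a quantitative form of the classical use of Rolle's theorem to count zeros of exponential polynomials. Write

$$f(s)=Q(s,e^s)=\sum_{j=0}^{\Delta}Q_j(s)e^{js},\qquad \gamma=\max_{s\in\mathcal I}|f(s)|,$$

and let $\partial$ denote differentiation in $s$.

Suppose that a smooth function $\phi$ satisfies $|\phi|\le\theta$ at $2m$ points of $[0,1]$ with mutual distances at least $1/n$. Group these points into consecutive pairs, and apply the mean value theorem to $e^{-js}\phi(s)$ on each pair, where $0\le j\le\Delta$. This gives $m$ points, again at mutual distances at least $1/n$, at which

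$$|(\partial-j)\phi|\le2ne^\Delta\theta. \tag{10}$$

Fix $j$, and define the polynomial

$$R=\prod_{i\ne j}(\partial+j-i)^{\Delta+1}Q_j,$$

where $i$ ranges over $\{0,\dots,\Delta\}$. Its degree is at most $\Delta$. For $0\le\alpha\le\Delta$,

$$(\partial-j)^\alpha\prod_{i\ne j}(\partial-i)^{\Delta+1}f=e^{js}R^{(\alpha)}.$$

The operator on the left has fewer than $M$ factors. By repeated use of (10), each $|R^{(\alpha)}|$ is at most $\Gamma=(2ne^\Delta)^M\gamma$ at some point of $[0,1]$. Since $R^{(\Delta)}$ is constant, successive integration bounds every $|R^{(\alpha)}|$ by $(\Delta+1)\Gamma$ on all of $[0,1]$.

On polynomials of degree at most $\Delta$, use the norm $\|R\|_*=\max_\alpha|R^{(\alpha)}(0)|$. In this norm, $\partial$ has operator norm at most one. For a nonzero integer $c$, the inverse

$$(\partial+c)^{-1}=\sum_{\alpha=0}^{\Delta}\frac{(-\partial)^\alpha}{c^{\alpha+1}}$$

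therefore has operator norm at most $\Delta+1$. Inverting the $\Delta(\Delta+1)$ factors in the definition of $R$ gives

$$\|Q_j\|_*\le(\Delta+1)^{\Delta(\Delta+1)+1}\,\Gamma\le(\Delta+1)^M\Gamma.$$

Every coefficient of $Q_j$ is at most $\|Q_j\|_*$ in absolute value. Choosing $j$ such that $Q_j$ has a coefficient of absolute value one yields $1\le\big(2n(\Delta+1)e^\Delta\big)^M\gamma$. □
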